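\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ls}{\lambda_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sparse Multiple Kernel Learning: \\ The Threshold for Support Recovery \\ in Additive Sobolev Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward-backward splitting is known to identify the kernels used by a nondegenerate solution of sparse multiple kernel learning. We ask when these are the kernels that generated the data. We consider $G$ periodic Sobolev kernels of order $\nu$, acting on independent uniform variables of dimension $d$. Among them, $s\geq2$ carry components of comparable size and of regularity $t\in\,]\nu,2\nu]$, and the ratio $m/s$, where $m$ is the sample size, exceeds a power of $\log m$. We give a condition for exact support recovery that covers every noise level and every small regularization parameter, zero included. For components of exact regularity $t<2\nu$, it is also necessary, up to powers of $\log m$. In particular, if $t>2\nu-d/2$, minimum-norm interpolation of noiseless data returns exactly the relevant kernels from about $s(\log G)^{1/\gamma}$ samples, where $\gamma=1-(4\nu-2t)/d$, although it does not recover the target. If the exact regularity is below $2\nu-d/2$ and $G$ is fixed, it selects every irrelevant kernel. The assumption $s\geq2$ cannot be removed in general.
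\end{abstract}

\section{Introduction}

Multiple kernel learning serves to make predictions, and also to find out which of several sources of information matter \cite{BacLanJor04,MicPon05}. Given data $(x_i,y_i)_{i=1}^m$, one fits a sum of $G$ functions, each taken from its own Hilbert space, and reads off which of them are nonzero. In this paper we determine when this reading is correct, for a basic model in which all the spaces are infinite dimensional.

\smallskip
\noindent\textbf{Sparse Multiple Kernel Learning}.
For $g\in[G]:=\{1,\dots,G\}$, let $\Phi_g$ be a feature map with values in a Hilbert space $H_g$. Set
\[
X_gw_g=(\ip{w_g}{\Phi_g(x_i)})_{i=1}^m,\qquad K_g=X_gX_g^*,
\]
and $Xw=\sum_gX_gw_g$. For $\lambda>0$, the estimator solves
\begin{equation}\label{MKL}
\min_w\ \lambda\sum_{g=1}^G\|w_g\|_{H_g}+\frac1{2m}\|Xw-y\|^2. \tag{MKL}
\end{equation}
For $\lambda=0$, we understand \eqref{MKL} as the limiting problem, called basis pursuit:
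\[
\min_w\ \sum_{g=1}^G\|w_g\|_{H_g}\quad\text{subject to}\quad Xw=y .
\]
The selected kernels are $\supp(w)=\{g:w_g\neq0\}$.

\begin{example}[Additive Sobolev model]\label{Ex:model}
Let $\T=\R^d/\mathbb{Z}^d$ and $\nu>d/2$. Let $H$ be the space of real functions on $\T$ with zero mean and
\[
\|f\|_H^2=\sum_{j\in\mathbb{Z}^d\setminus\{0\}}|j|^{2\nu}|\hat f(j)|^2<+\infty .
\]
Its feature map $\Phi$ sends $u\in\T$ to the function $\sum_{j\neq0}|j|^{-2\nu}e^{2\pi\mathrm{i}\ip{j}{\cdot-u}}$. For $x=(x^1,\dots,x^G)\in\T^G$, we take $H_g=H$ and $\Phi_g(x)=\Phi(x^g)$. When $d=1$ and $\nu$ is an integer, these are the periodic spline kernels.
\end{example}

\noindent\textbf{From identification to recovery}.
For $\lambda>0$, problem \eqref{MKL} can be solved by forward-backward splitting. Garrigos, Rosasco and Villa \cite{GarRosVil18} proved that the iterates converge to a solution $\bar w$, and that they have the support of $\bar w$ after finitely many steps whenever
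\begin{equation}\label{QC}
\max_{g\notin\supp(\bar w)}\|X_g^*(y-X\bar w)\|_{H_g}<m\lambda. \tag{QC}
\end{equation}
They also observed that $\bar w$ need not have the support of the vector $w_*$ that generated the data, even at low noise and for small $\lambda$. They asked for an infinite dimensional counterpart of \cite[Theorem 3]{FadMalPey18}, which compares these two supports.

That theorem assumes that basis pursuit recovers $w_*$ from noiseless data. With infinite dimensional kernels this assumption typically fails for every $m$, because each $\bar w_g$ is a combination of $m$ features. We show that the support can nevertheless be recovered exactly, even at $\lambda=0$. For Example~\ref{Ex:model} with independent variables, we find when this happens in terms of $m$, $G$, the sparsity, the noise, $\lambda$, and the regularity of the target.

\section{Main results}

We work with Example~\ref{Ex:model}. The points $x_i^g$ are independent and uniform on $\T$, and
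\[
y_i=\sum_{g\in S}f_g(x_i^g)+\sigma\zeta_i,\qquad |S|=s<G,\quad\sigma\geq0 .
\]
We fix $B\geq1$ and $t\in\,]\nu,2\nu]$. The $\zeta_i$ are i.i.d., independent of the design, and centered, with variance one and sub-Gaussian norm at most $B$.

Let $\Delta_k$ be the projection on the frequencies $2^k\leq|j|<2^{k+1}$, and let $\|\cdot\|_2$ be the $L^2$ norm. We assume that the components $f_g\in H$ have \emph{regularity $t$}: for all $g\in S$ and $k\geq0$,
\begin{equation}\label{H1}
\|f_g\|_2\geq1/B,\qquad\|\Delta_kf_g\|_2\leq B2^{-kt}. \tag{H1}
\end{equation}
Smoother functions satisfy this with $t=2\nu$. For the converse statements, we ask that the regularity be \emph{exact}:
\begin{equation}\label{H2}
\|\Delta_kf_g\|_2\geq\frac{2^{-kt}}B,\quad\|\Delta_kf_g\|_\infty\leq B(k+1)2^{-kt}. \tag{H2}
\end{equation}
The function $\sum_{k\geq0}2^{-kt}\cos(2\pi2^ku_1)$ satisfies both conditions.

The outcome is governed by
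\begin{equation}\label{E:Theta}
\Theta:=\frac{m\ls^2}{\sigma^2+s\ls^{t/\nu}},\qquad\ls:=\lambda+\Big(\frac sm\Big)^{2\nu/d}.
\end{equation}
Throughout, $L:=\log m$. In the next three statements, $c$ and $m_0$ are constants depending only on $(d,\nu,t,B)$, and $m\geq m_0$.

\begin{theorem}[Exact support recovery]\label{T:recovery}
Assume \eqref{H1}, $s\geq2$, $\lambda\geq0$ and $\ls\leq L^{-c}$. If
\[
\Theta\geq L^c\log G,
\]
then, with probability at least $1-c/L$, every solution of \eqref{MKL} has support exactly $S$. If $\lambda>0$, then \eqref{QC} holds on the same event, so forward-backward splitting identifies $S$ in finitely many iterations.
\end{theorem}

Our second result shows that only the power of $L$ in this condition can be improved.

\begin{theorem}[Failure of support recovery]\label{T:failure}
Assume \eqref{H1} and \eqref{H2} with $t<2\nu$, and let $s\geq2$, $\lambda\geq0$ and $\ls\leq L^{-c}$. If
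\[
\Theta\leq L^{-c}\log G,
\]
then, with probability at least $1-c/L$, every solution of \eqref{MKL} uses a kernel outside $S$. If moreover $G\leq L$, then, with probability at least $1-c/L$, every solution uses all the kernels outside $S$.
\end{theorem}

When $\lambda=\sigma=0$, we have
\[
\Theta=(m/s)^\gamma,\qquad\gamma:=1-(4\nu-2t)/d,
\]
and $\ls\leq s/m$. The two theorems then give the following.

\begin{corollary}[Basis pursuit]\label{C:BP}
Assume \eqref{H1}, $s\geq2$ and $\lambda=\sigma=0$. Each of the following conclusions holds with probability at least $1-c/L$.
\begin{enumerate}
\item If $t>2\nu-d/2$ and $m\geq s(L^c\log G)^{1/\gamma}$, every solution has support $S$.
\item If $2\nu-d/2<t<2\nu$, \eqref{H2} holds, and $sL^c\leq m\leq s(L^{-c}\log G)^{1/\gamma}$, no solution is supported in $S$.
\item If $t<2\nu-d/2$, \eqref{H2} holds, $G$ is fixed and $m$ is large enough, every solution uses all the irrelevant kernels.
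\end{enumerate}
\end{corollary}

The assumption $s\geq2$ is needed: one relevant kernel can be harder to recover than two.

\begin{proposition}[A single relevant kernel]\label{P:single}
Let $d=s=1$, $G\geq2$ and $\lambda=\sigma=0$. Let $\nu\geq2$ be an integer and $\nu<t<2\nu$. Let the target be
\[
f(u)=\sum_{j\geq1}j^{-t-1/2}(a_j\cos2\pi ju+b_j\sin2\pi ju),
\]
where the $a_j,b_j$ are independent standard Gaussian variables, independent of the design. Then the probability that some solution is supported in $S$ tends to zero as $m\to+\infty$.
\end{proposition}

This $f$ almost surely satisfies \eqref{H1} for some $B$. So, for $2\nu-1/2<t<2\nu$, the first part of Corollary~\ref{C:BP} is false when $s=1$.

\smallskip
\noindent\textbf{Relation with previous works:}
In finite dimension, thresholds for support recovery are known for the lasso \cite{Wai09} and the multivariate group lasso \cite{OboWaiJor11}. Enlarged supports are controlled in \cite{FadMalPey18,FadGarMalPey19}. Recovery guarantees for block-sparse basis pursuit require a number of samples that grows with the dimension of the blocks \cite{EldMis09,CanRec13}.

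For infinite dimensional kernels, the closest result is due to Bach \cite{Bac08}. He proves support consistency for fixed $G$ when $\lambda\to0$ and $\lambda\sqrt m\to+\infty$, under a range condition that corresponds here to $t=2\nu$. High dimensional and elastic-net versions are in \cite{Bac09,SuzTomSug11}. These works allow correlated variables, which we do not. The results of \cite{RavLafLiuWas09,KolYua10,RasWaiYu12} on high dimensional additive models concern other penalties. To our knowledge, neither exact support recovery at $\lambda=0$, nor the exponent $2\nu-d/2$, nor a two-sided threshold such as \eqref{E:Theta}, was known for \eqref{MKL}.

Our proofs use the primal-dual witness method \cite{Wai09} and the golfing scheme of Gross \cite{Gro11}. Bounding Gram matrices from below through the separation of the points is classical \cite[Chapter 12]{Wen05}. So is the role of cycles as the obstruction to interpolation by sums of univariate functions \cite{BraPin93}. The second term of $\ls$ is an instance of the implicit regularization of interpolants \cite{LiaRak20,BarLonLugTsi20}.

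\section{Discussion on the results}

\noindent\textbf{Reading the threshold}.
For $t<2\nu$, the condition $\Theta\geq\log G$ amounts, up to constants, to
\[
\ls\geq\max\Big\{\sigma\sqrt{\frac{\log G}m},\ \Big(\frac{s\log G}m\Big)^{\nu/(2\nu-t)}\Big\}.
\]
The first term is the one familiar from the lasso. The second is present even without noise, because the unfitted part of the target acts as noise on the irrelevant kernels. Corollary~\ref{C:BP} says when the implicit regularization $(s/m)^{2\nu/d}$ is enough to dominate it. For $t=2\nu$, basis pursuit needs only $s\log G$ samples up to powers of $L$, as in compressed sensing with scalar coefficients.

The critical exponent is the regularity of the features themselves. If $f$ is a nonzero finite combination of the functions $\Phi(u)$, then $\|\Delta_kf\|_2$ is of exact order $2^{-k(2\nu-d/2)}$ as $k\to+\infty$. Hence, in the first part of Corollary~\ref{C:BP}, no $\bar w_g$ with $g\in S$ equals $f_g$. The support is recovered precisely in a regime where the hypothesis of \cite[Theorem 3]{FadMalPey18} fails.

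\smallskip
\noindent\textbf{Scope}.
We do not determine the best powers of $L$, nor the behavior of basis pursuit at $t=2\nu-d/2$. Kernels acting on shared variables, such as the Gaussian kernels in the experiments of \cite{GarRosVil18}, are not covered.

\section{Proofs}

We write $\|\cdot\|$ for the norms of $\R^m$ and $H$, and for operator norms. The letter $C$ denotes constants depending only on $(d,\nu,t,B)$, and $m$ is large. We write $a\lesssim b$ when $a\leq L^Cb$. The exponent $c$ of the theorems is chosen last. Thus a quantity that is $\lesssim\ls^a$, with $a>0$ fixed, can be made smaller than any prescribed power of $1/L$.

By \eqref{H1}, $1/B\leq\|f_g\|\leq C$ and $\|f_g\|_\infty\leq C$. We set $e_g=f_g/\|f_g\|$ for $g\in S$, and $e_g=0$ otherwise. Define
\[
N:=\ls^{-1/(2\nu)}L^{-4},\qquad\cE:=s\ls^{t/\nu-1}.
\]
Then $1\leq N\leq m$, and
\begin{gather}
sN^d\leq mL^{-4},\qquad\ls\leq N^{-2\nu}\lesssim\ls,\label{E:N}\\
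\frac1\Theta=\frac{\cE}{m\ls}+\frac{\sigma^2}{m\ls^2}.\label{E:invTheta}
\end{gather}
Let $P$ be the projection of $H$ on the frequencies $|j|\leq N$. For all $u\in\T$ and $g\in S$,
\begin{equation}\label{E:tails}
\|(I-P)\Phi(u)\|^2\leq CN^{d-2\nu},\quad\|(I-P)e_g\|\leq CN^{\nu-t}.
\end{equation}

We use three concentration results.

(I) \cite{Pin94} Let $Z_i$ be independent centered vectors in a Hilbert space. If $\|Z_i\|\leq a_i$, then $\Prob(\|\sum Z_i\|\geq u)\leq2\exp(-u^2/(2\sum a_i^2))$. If $\|Z_i\|\leq a$ and $\sum\E\|Z_i\|^2\leq v^2$, then $\|\sum Z_i\|\leq C(v\sqrt L+aL)$ with probability at least $1-m^{-7}$.

(II) \cite{Tro12} Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $a$, with $\mu_-I\preceq\E Y\preceq\mu_+I$. Then $\Prob(\lambda_{\min}(Y)\leq\mu_-/2)\leq ne^{-\mu_-/(8a)}$, and $\Prob(\|Y\|\geq u)\leq n(e\mu_+/u)^{u/a}$ for $u\geq e\mu_+$.

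(III) \cite{RudVer13} Let $\zeta\in\R^m$ have independent centered entries, of variance one and sub-Gaussian norm at most $C$. For a fixed linear map $A$, we have $\big|\|A\zeta\|-\|A\|_{\rm HS}\big|\leq C\sqrt L\|A\|$ with probability at least $1-m^{-7}$.

\subsection{The dual problem}

For nonempty $T\subset[G]$, let $(\mathcal P_T)$ be \eqref{MKL} restricted to $\supp(w)\subset T$, with the objective divided by $\lambda$ if $\lambda>0$. Its dual consists in maximizing
\[
D(\alpha)=\ip y\alpha-\frac{m\lambda}2\|\alpha\|^2
\]
over $\cC_T=\{\alpha\in\R^m:\|X_g^*\alpha\|\leq1\text{ for }g\in T\}$.

Almost surely the points are distinct. Then each $K_g$ is positive definite, and $\cC_T$ is a compact neighborhood of $0$. By Fenchel duality, both problems have solutions and the same value. Moreover, a vector $w$ supported in $T$ and a vector $\alpha\in\cC_T$ are solutions if and only if
\[
y-Xw=m\lambda\alpha,\qquad w_g=\|w_g\|X_g^*\alpha\quad(g\in T).
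\]
These conditions determine $\alpha$, unless $\lambda=0$ and $y=0$, in which case we take $\alpha=0$. We call this vector $\alpha^T$. It is independent of the points $x_i^g$ with $g\notin T\cup S$. The optimality conditions have two consequences.

(a) If $\|X_g^*\alpha^S\|<1$ for all $g\notin S$, then $\alpha^S$ solves the full dual problem, and every solution of \eqref{MKL} is supported in $S$.

(b) If some solution of \eqref{MKL} is supported in $T$, then $\alpha^T=\alpha^{[G]}$. Hence $\|X_g^*\alpha^T\|\leq1$ for all $g$.

\subsection{The smallest eigenvalue of a sum of kernels}

A single Gram matrix can have very small eigenvalues, caused by close pairs of points. A second independent variable removes them.

\begin{lemma}\label{L:eig}
If $2\leq s\leq m$, then with probability at least $1-C(sL)^{-2}$,
\[
\lambda_{\min}\Big(\sum_{g\in S}K_g\Big)\gtrsim m(s/m)^{2\nu/d}.
\]
\end{lemma}

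\begin{proof}
\emph{Case $s\leq L^3$.} We use only two elements of $S$, say $1$ and $2$. Let $\delta$ be the radius of a ball of volume $q=1/(mL^4)$. Join two indices $i,i'$ by an edge of color $g\in\{1,2\}$ when $x_i^g$ and $x_{i'}^g$ are at distance at most $\delta$. A given colored graph with $\ell$ edges, whose color classes are forests, appears with probability $q^\ell$.

The expected number of cycles using both colors, double edges included, is therefore at most $\sum_{\ell\geq2}(2mq)^\ell\leq CL^{-8}$. The expected number of colored trees on $k=\lceil L\rceil$ vertices is at most
\[
\binom mkk^{k-2}(2q)^{k-1}\leq em(2emq)^{k-1}\leq m^{-4}.
\]
Outside an event of probability $CL^{-8}\leq C(sL)^{-2}$, there is thus no such cycle, and every component has at most $L$ vertices.

Call \emph{clusters} the connected components of each color, singletons included. Form the bipartite multigraph $\Gamma$ whose vertices are the clusters, and in which each index $i$ is an edge joining its two clusters. We claim that $\Gamma$ is a forest. Choose a spanning tree in each cluster. The union of these trees has no cycle. So, in a component with $n$ indices and $n_g$ clusters of color $g$, we have $(n-n_1)+(n-n_2)=n-1$. The corresponding component of $\Gamma$ has $n$ edges and $n+1$ vertices, and is a tree.

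Let $\beta\in\R^m$, and set $b_A=\sum_{i\in A}\beta_i$ for each cluster $A$. Delete the edge $i$ from $\Gamma$, and add up the $b_A$ on one side of it, with a sign given by the color. The result is $\pm\beta_i$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{E:tree}
\|\beta\|^2\leq L(L+1)\sum_Ab_A^2 .
\end{equation}

For a cluster $A$ of color $g$, we build a smooth function $\varphi_A$ as follows. Mollify, at radius $\delta/16$, the indicator of the $\delta/8$-neighborhood of $\{x_i^g:i\in A\}$. Then subtract a multiple of a bump of radius $\delta/16$, centered at distance $3\delta/8$ from this set, so that the mean is zero.

The function $\varphi_A$ equals $1$ at the points of $A$. It is supported within distance $7\delta/16$ of them, and its derivatives of order $n\leq\lceil\nu\rceil$ are $\lesssim\delta^{-n}$. For a given color, the supports are disjoint and have volume $\lesssim\delta^d$.

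Let $u=\sum b_A\varphi_A$, where the sum is over the clusters of color $g$. Interpolating between the orders $0$ and $\lceil\nu\rceil$ gives $\|u\|^2\lesssim\delta^{d-2\nu}\sum b_A^2$. On the other hand, $\ip{X_g^*\beta}u=\sum b_A^2$. Hence $\|X_g^*\beta\|^2\gtrsim\delta^{2\nu-d}\sum b_A^2$. Adding the two colors and using \eqref{E:tree}, we get $\lambda_{\min}(K_1+K_2)\gtrsim m^{1-2\nu/d}$, which suffices since $s\leq L^3$.

\emph{Case $s>L^3$.} Let $r=(mL^2/s)^{1/d}$. The number $n$ of frequencies $0<|j|\leq r$ is of order $mL^2/s$, so $n\leq m$. Let $A_g$ be the $m\times n$ matrix with entries $e^{2\pi\mathrm{i}\ip j{x_i^g}}$. Then $K_g\succeq r^{-2\nu}A_gA_g^*$ and $\E A_gA_g^*=nI$.

The matrix $A_g^*A_g$ is a sum of $m$ independent matrices of norm $n$ and mean $I$. By (II), $\|A_g\|^2\leq a:=8(m+nL)$ with probability at least $1-m^{-7}$. Since $\|A_g\|^2\leq mn$ always, the independent matrices $Y_g=A_gA_g^*\mathbf 1_{\{\|A_g\|^2\leq a\}}$ satisfy $\E Y_g\succeq(n/2)I$.

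Now $sn/a\geq L^2/C$. By (II) again, $\sum_{g\in S}Y_g\succeq(sn/4)I$ with probability at least $1-m^{-4}$. Finally, $r^{-2\nu}sn\gtrsim m(s/m)^{2\nu/d}$.
\end{proof}

\subsection{The size of the dual solution}

We first construct a feasible point that is nearly optimal for noiseless data.

\begin{lemma}\label{L:golf}
Let $S\subset T$ and $|T|\leq sL$. With probability at least $1-m^{-4}$, there is $\alpha^\circ\in\cC_T$, depending only on the points $x_i^g$ with $g\in T$, such that
\[
m\ls\|\alpha^\circ\|^2\lesssim\cE,\qquad\sum_{g\in S}\big(1-\ip{e_g}{X_g^*\alpha^\circ}\big)\lesssim\cE .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V\subset L^2(\T^G)$ be the space of functions $h(x)=\sum_{g\in T}h_g(x^g)$ with $h_g\in PH$. By \eqref{E:N}, its dimension $n$ is at most $CmL^{-3}$. Let $\psi(x)\in\mathcal V$ represent evaluation at $x$. Then $\|\psi(x)\|_2^2=n$ for all $x$, and $\E[h(x)\psi(x)]=h$ for $h\in\mathcal V$.

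Define $h^0\in\mathcal V$ by $\hat h^0_g(j)=|j|^{2\nu}\hat e_g(j)$ for $|j|\leq N$. By \eqref{H1}, $\|h^0\|_2^2\lesssim sN^{4\nu-2t}$. Take $Q=\lceil CL\rceil$ disjoint batches $I_1,\dots,I_Q$ of $m'=\lfloor m/Q\rfloor$ indices each, so that $n/m'\leq CL^{-2}$. Set recursively
\[
\alpha_i=\frac{h^{\ell-1}(x_i)}{m'}\quad(i\in I_\ell),\qquad h^\ell=h^{\ell-1}-\sum_{i\in I_\ell}\alpha_i\psi(x_i),
\]
and $\alpha_i=0$ for the unused indices.

Condition on the batches before $I_\ell$, and write $h=h^{\ell-1}$. Apply (I) to the centered vectors $(h(x_i)\psi(x_i)-h)/m'$, with $v^2=n\|h\|_2^2/m'$ and $a=2n\|h\|_2/m'$. This gives $\|h^\ell\|_2\leq\|h\|_2/2$. Consequently,
\[
\sum_{i\in I_\ell}\alpha_i^2=\frac{\ip h{h-h^\ell}_{L^2}}{m'}\leq\frac{2\|h\|_2^2}{m'} .
\]
For $g\in T$, the vectors $\alpha_i(I-P)\Phi(x_i^g)$ are also centered, because $\E[h(x)\Phi(x^g)]\in PH$. Using (I), \eqref{E:tails} and $\|h\|_\infty\leq\sqrt n\|h\|_2$, we get
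\[
\Big\|\sum_{i\in I_\ell}\alpha_i(I-P)\Phi(x_i^g)\Big\|\lesssim\frac{N^{d/2-\nu}\|h\|_2}{\sqrt m}.
\]

These bounds hold for all $\ell$ and $g$ with probability at least $1-m^{-4}$. Put $\varepsilon=N^{\nu-t}$. Summing over the batches and using \eqref{E:N}, we obtain
\[
\|\alpha\|^2\lesssim sN^{4\nu-2t}/m,\qquad\|(I-P)X_g^*\alpha\|\lesssim\varepsilon .
\]
Let $r_g=X_g^*\alpha-e_g$. The Fourier coefficients of $Pr_g$ are $-|j|^{-2\nu}\hat h_g^Q(j)$. Hence $\|Pr_g\|\leq2^{-Q}\|h^0\|_2\leq\varepsilon^2$, if the constant in $Q$ is large enough. By \eqref{E:tails}, $\|r_g\|\lesssim\varepsilon$ and
\[
|\ip{e_g}{r_g}|\leq\|Pr_g\|+\|(I-P)e_g\|\,\|r_g\|\lesssim\varepsilon^2 .
\]
So $\|X_g^*\alpha\|^2\leq1+\rho$ for all $g\in T$, with $0\leq\rho\lesssim\varepsilon^2$. The vector $\alpha^\circ=\alpha/(1+\rho)$ belongs to $\cC_T$, and $1-\ip{e_g}{X_g^*\alpha^\circ}\lesssim\varepsilon^2$ for $g\in S$. We conclude by \eqref{E:N}.
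\end{proof}

Define $R(\alpha)=\sum_{g\in S}\|X_g^*\alpha-e_g\|^2$ and $\Psi(\alpha)=\sum_{g\in S}\|f_g\|-D(\alpha)$. The vector $\alpha^T$ minimizes $\Psi$ on $\cC_T$, and
\begin{multline}\label{E:Psi}
\Psi(\alpha)=\sum_{g\in S}\|f_g\|\big(1-\ip{e_g}{X_g^*\alpha}\big)\\
+\frac{m\lambda}2\|\alpha\|^2-\sigma\ip\zeta\alpha .
\end{multline}

\begin{lemma}\label{L:size}
Let $s\geq2$, $S\subset T$ and $|T|\leq sL$. With probability at least $1-C(sL)^{-2}$, we have $\|\zeta\|\leq2\sqrt m$ and
\[
\|\alpha^T\|^2\lesssim1/\Theta,\qquad R(\alpha^T)\lesssim\cE+\sigma^2/\ls .
\]
\end{lemma}

\begin{proof}
The bound on $\zeta$ follows from (III). For $\alpha\in\cC_T$ and $g\in S$, we have
\[
\|X_g^*\alpha-e_g\|^2\leq2\big(1-\ip{e_g}{X_g^*\alpha}\big).
\]
In particular, $R(\alpha^\circ)\lesssim\cE$. Let $\beta=\alpha^T-\alpha^\circ$. The inequality $\Psi(\alpha^T)\leq\Psi(\alpha^\circ)$ and Lemma~\ref{L:golf} give
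\begin{equation}\label{E:basic}
R(\alpha^T)+m\lambda\|\alpha^T\|^2\lesssim\cE+\sigma\sqrt m\|\beta\| .
\end{equation}
By Lemma~\ref{L:eig} and the triangle inequality,
\[
m\ls\|\beta\|^2\lesssim\sum_{g\in S}\|X_g^*\beta\|^2+m\lambda\|\beta\|^2\lesssim\cE+\sigma\sqrt m\|\beta\| .
\]
By \eqref{E:invTheta}, this implies $\|\beta\|^2\lesssim1/\Theta$. The same bound holds for $\|\alpha^\circ\|^2$, and hence for $\|\alpha^T\|^2$. Inserting it in \eqref{E:basic} gives the bound on $R$.
\end{proof}

The next lemma moves a feasible point along an independent random direction, at a cost of second order.

\begin{lemma}\label{L:perturb}
Let $|U|\leq sL$. Fix the points $x_i^h$ for $h\in U$, and fix $\alpha\in\cC_U$ and $v\in\R^m$. Let $\chi$ be a random vector as in (III). With probability at least $1-m^{-4}$, we have $|\ip\alpha\chi|\lesssim\|\alpha\|$, and there is a vector $b$ with the following properties. It is orthogonal to $\alpha$ and $v$, it satisfies
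\[
m/2\leq\ip b\chi=\|b\|^2\leq2m,
\]
and, for every $\theta>0$,
\[
\frac{\alpha+\theta b}{1+\rho}\in\cC_U\quad\text{for some }\ 0\leq\rho\lesssim\theta^2mN^{d-2\nu}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection on the orthogonal complement of $\alpha$, $v$, the vectors $K_h\alpha$ and the spaces $X_hPH$, for $h\in U$. By \eqref{E:N}, its rank is at least $m-CmL^{-3}$. Set $b=\Pi\chi$.

We have $X_h^*\Pi=(I-P)X_h^*\Pi$, so $\|X_h^*\Pi\|_{\rm HS}^2\leq CmN^{d-2\nu}$ by \eqref{E:tails}. Now (III) gives the bounds on $\ip\alpha\chi$ and $\|b\|$, as well as $\|X_h^*b\|^2\lesssim mN^{d-2\nu}$. Since $b\perp K_h\alpha$, we have $\|X_h^*(\alpha+\theta b)\|^2\leq1+\theta^2\|X_h^*b\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T:recovery}}

\emph{No irrelevant kernel is selected.} By Lemma~\ref{L:size}, for $c$ large, $\|\alpha^S\|^2\leq1/(L^2\log G)$ with probability at least $1-CL^{-2}$. For $g\notin S$, the vectors $\Phi(x_i^g)$ are centered, bounded, and independent of $\alpha^S$. Conditionally on such an $\alpha^S$, (I) gives
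\[
\Prob\Big(\max_{g\notin S}\|X_g^*\alpha^S\|\geq1\Big)\leq2Ge^{-L^2\log G/C}\leq\frac1m .
\]
Outside these events, (a) shows that every solution of \eqref{MKL} solves $(\mathcal P_S)$.

\emph{No relevant kernel is missed.} Fix $g\in S$, and let $A$ be the event that $(\mathcal P_S)$ has a solution with $w_g=0$. Replace the points $(x_i^g)_i$ by an independent copy, keeping the other points and the noise. We mark the resulting objects with a tilde. Let $V$ and $\tilde V$ be the values of the two problems, and write $\tilde\alpha=\tilde\alpha^S$. We claim that $V>\tilde V$ on $A$, outside an event of probability $C(sL)^{-2}$.

Let $U=S\setminus\{g\}$, $p=X_gf_g$ and $v=y-p=\tilde y-\tilde p$. The vector $\chi=p/\|f_g\|_2$ is independent of $\tilde\alpha$, of $v$, and of the variables in $U$. Apply Lemma~\ref{L:size} to $\tilde\alpha$, and then Lemma~\ref{L:perturb} to $\tilde\alpha$, $v$ and $\chi$. Take $\theta=C_1/m$, with a constant $C_1$ fixed below, and let $a=(\tilde\alpha+\theta b)/(1+\rho)\in\cC_U$.

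For $c$ large, we have the following bounds.
\begin{itemize}
\item $\|\tilde\alpha\|\leq1$ and $|\ip{\tilde\alpha}p|\leq1$, since $\Theta\geq L^c$.
\item $\ip{\tilde\alpha}{\tilde p}\leq\|f_g\|$, since $\tilde\alpha$ is feasible.
\item $|\ip{\tilde\alpha}v|\leq Cs+2\sigma\sqrt m\leq Cs+2m\ls$, since $\Theta\geq1$.
\item $\rho\lesssim N^{d-2\nu}/m$, so that $\rho(s+m\ls)\lesssim\ls$ by \eqref{E:N}. Hence $\rho\leq1$ and $\rho|\ip{\tilde\alpha}v|\leq1$.
\item $\frac{m\lambda}2\theta^2\|b\|^2\leq\lambda C_1^2\leq1$.
\end{itemize}
On $A$, the value $V$ is also that of $(\mathcal P_U)$, so $V\geq D(a)$. Since $b$ is orthogonal to $\tilde\alpha$ and $v$,
\begin{align*}
D(a)&\geq\frac{\ip{\tilde\alpha}{v+p}+\theta\ip bp}{1+\rho}-\frac{m\lambda}2\big(\|\tilde\alpha\|^2+\theta^2\|b\|^2\big),\\
\tilde V&=\ip{\tilde\alpha}{v+\tilde p}-\frac{m\lambda}2\|\tilde\alpha\|^2 .
\end{align*}
As $\theta\ip bp\geq C_1/(2B)$, we obtain
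\[
V-\tilde V\geq\frac{C_1}{4B}-\|f_g\|-3 .
\]
This is positive for $C_1$ large, which proves the claim.

By symmetry, $\tilde V>V$ on $\tilde A$, outside an event of the same probability. Therefore $\Prob(A\cap\tilde A)\leq C(sL)^{-2}$. Given the other points and the noise, $A$ and $\tilde A$ are independent and have the same probability. Jensen's inequality yields
\[
\Prob(A)^2\leq\Prob(A\cap\tilde A)\leq C(sL)^{-2}.
\]
A union bound over $g\in S$ shows that every solution has support $S$, with probability at least $1-C/L$. If $\lambda>0$, then $y-X\bar w=m\lambda\alpha^S$, and \eqref{QC} follows from the first step. The statement on forward-backward splitting then follows from the result of \cite{GarRosVil18} recalled in the introduction. \qed

\subsection{Proof of Theorem \ref{T:failure}}

A lower bound on $\|\alpha^T\|$ is not enough when $G$ is large, since this norm could be carried by a few entries. We show instead that $\alpha^T$ is correlated with a flat vector.

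\begin{lemma}\label{L:test}
Assume \eqref{H1}, \eqref{H2}, $t<2\nu$ and $s\geq2$. Let $S\subset T$ and $|T|\leq sL$. With probability at least $1-CL^{-2}$, there is $z\in\R^m$, depending only on the noise and on the variables in $T$, such that
\[
\ip{\alpha^T}z\geq4,\quad\|z\|_\infty\leq1,\quad\|z\|^2\lesssim\Theta+\ls^{1-d/(2\nu)} .
\]
\end{lemma}

\begin{proof}
We choose constants $c_1,c_2,c_3$ in this order.

\emph{Case $\sigma^2\geq L^{c_2}\ls\cE$.} Let $\sigma'=\min\{\sigma,(m\ls/N^d)^{1/2}\}$. We have $m/N^d\geq s$, and $s\geq L^{c_2}\cE$ for $c$ large. So $\sigma'^2\geq L^{c_2}\ls\cE$ as well.

Apply Lemma~\ref{L:perturb} with $U=T$, $\alpha=\alpha^\circ$, $v=y-\sigma\zeta$ and $\chi=\zeta$. Take $\theta=\sigma'/(m\ls L^{c_1})$, and let $a=(\alpha^\circ+\theta b)/(1+\rho)$. By \eqref{E:N},
\[
\rho\lesssim L^{-2c_1}\frac{\sigma'^2N^d}{m\ls}\leq L^{-2c_1},\qquad s\rho\lesssim\theta^2m^2\ls .
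\]
In particular, $\rho\leq1$ for $c_1$ large. We also have $\ip va\geq\ip v{\alpha^\circ}-Cs\rho$.

By \eqref{E:Psi}, $\sigma\ip\zeta{\alpha^T}\geq-\Psi(\alpha^T)\geq-\Psi(a)$. Lemmas~\ref{L:golf} and~\ref{L:perturb} then give
\[
\sigma\ip\zeta{\alpha^T}\geq\frac{\sigma\theta m}4-L^C\big(\theta^2m^2\ls+\cE+\sigma\|\alpha^\circ\|\big),
\]
where $C$ does not depend on $c_1$ or $c_2$. The first term equals $L^{-c_1}\sigma\sigma'/(4\ls)$. The three terms in the parenthesis, divided by $\sigma\sigma'/\ls$, are respectively at most $L^{-2c_1}$, at most $L^{-c_2}$, and $\lesssim m^{-1/2}$. Choosing $c_1$ and then $c_2$ large, we get $\ip\zeta{\alpha^T}\gtrsim\sigma'/\ls$.

Set $z=4\zeta/\ip\zeta{\alpha^T}$. By (III), $\|\zeta\|_\infty\lesssim1$. Hence
\[
\|z\|_\infty\lesssim\ls/\sigma'\leq\ls^{1-t/(2\nu)},
\]
and $\|z\|_\infty\leq1$ for $c$ large. Moreover,
\[
\|z\|^2\lesssim\frac{m\ls^2}{\sigma'^2}\leq2\Theta+\ls N^d\leq2\Theta+\ls^{1-d/(2\nu)} .
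\]

\emph{Case $\sigma^2<L^{c_2}\ls\cE$.} Lemma~\ref{L:size} gives $R(\alpha^T)\lesssim sN^{2\nu-2t}$. Choose $M=2^k$ with $M\leq NL^{-c_3}<2M$, which is possible for $c$ large. Let $\varphi_g=\Delta_ke_g$ and $W=\sum_{g\in S}\|\varphi_g\|^2$.

By \eqref{H2}, $W\geq sM^{2\nu-2t}/C$. Since $t>\nu$, we have $W\geq4R(\alpha^T)$ for $c_3$ large. Set $Z_i=\sum_{g\in S}\varphi_g(x_i^g)$. Then
\[
\ip{\alpha^T}Z=\sum_{g\in S}\ip{X_g^*\alpha^T}{\varphi_g}\geq W-\sqrt{WR(\alpha^T)}\geq\frac W2 .
\]
Each $Z_i$ is a sum of $s$ independent centered terms, each $\lesssim M^{-t}$ in absolute value by \eqref{H2}. By (I), $\|Z\|_\infty\lesssim\sqrt sM^{-t}$ with probability at least $1-m^{-4}$. The vector $z=8Z/W$ therefore satisfies
\[
\|z\|_\infty\lesssim\frac{M^{t-2\nu}}{\sqrt s}\lesssim\frac{\ls^{1-t/(2\nu)}}{\sqrt s}.
\]
So $\|z\|_\infty\leq1$ for $c$ large, and $\|z\|^2\lesssim m\ls^{2-t/\nu}/s\lesssim\Theta$.
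\end{proof}

\begin{lemma}\label{L:null}
Fix $g\in[G]$ and a nonzero $\alpha\in\R^m$. Then
\[
\Prob(\|X_g^*\alpha\|\leq1)\leq C\|\alpha\|^{-1/2}.
\]
If $z$ is a fixed vector with $\ip\alpha z\geq4$ and $\|z\|_\infty\leq1$, then
\[
\Prob(\|X_g^*\alpha\|>1)\geq e^{-\|z\|^2/2}/C .
\]
\end{lemma}

\begin{proof}
Let $\phi(u)=\cos(2\pi u_1)$ and $Y=\sum_i\alpha_i\phi(x_i^g)$. Since $\|\phi\|\leq1$, we have $|Y|\leq\|X_g^*\alpha\|$.

The characteristic function of $\phi(x_i^g)$ is the Bessel function $J_0$. It satisfies $|J_0(\omega)|\leq(1+\omega^2/C)^{-1/4}$. Hence $|\E e^{\mathrm{i}\omega Y}|\leq(1+\|\alpha\|^2\omega^2/C)^{-1/4}$. Esseen's inequality $\Prob(|Y|\leq1)\leq C\int_{-1}^1|\E e^{\mathrm{i}\omega Y}|\,d\omega$ gives the first bound.

For the second, let $\Prob'$ be the law under which the $x_i^g$ are independent, with densities $1+z_i\phi$. Then $\E'Y=\ip\alpha z/2\geq2$, and each $\phi(x_i^g)$ has variance at least $1/4$. It follows that
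\[
\E'Y^4\leq C\big((\E'Y)^4+\|\alpha\|^4\big)\leq C(\E'Y^2)^2 .
\]
By the Paley-Zygmund inequality, $\Prob'(|Y|>1)\geq1/C$. By the Cauchy-Schwarz inequality,
\[
\Prob'(|Y|>1)^2\leq\Prob(|Y|>1)\prod_i(1+z_i^2/2),
\]
which concludes the proof.
\end{proof}

We can now prove the theorem. Put $\Lambda=\log(G-s+1)$. Then $\Lambda\geq\log2$ and $\log G\leq L+\Lambda\leq3L\Lambda$. For $c$ large, the vector of Lemma~\ref{L:test} thus satisfies $\|z\|^2\leq L^{-9}\Lambda$. Take $T=S$, and condition on the noise and on the variables in $S$.

If $\Lambda\leq L$, then $\|\alpha^S\|\geq4/\|z\|\geq L^4$. By Lemma~\ref{L:null}, a given $g\notin S$ satisfies $\|X_g^*\alpha^S\|>1$ with probability at least $1-CL^{-2}$.

If $\Lambda>L$, the $G-s$ events $\{\|X_g^*\alpha^S\|>1\}$, $g\notin S$, are independent, and each has probability at least $e^{-\Lambda/2}/C$. The probability that none occurs is at most $\exp(-e^{\Lambda/2}/C)\leq1/L$.

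In both cases, (b) shows that no solution is supported in $S$.

Finally, let $G\leq L$. For each $g\notin S$, apply the argument for $\Lambda\leq L$ with $T=[G]\setminus\{g\}$. By (b), the probability that some solution has $w_g=0$ is at most $CL^{-2}$. A union bound over $g$ ends the proof. \qed

\subsection{Proof of Proposition \ref{P:single}}

In this proof, constants depend only on $\nu$ and $t$. We drop the index of the relevant kernel. The solution $w$ of $(\mathcal P_S)$ satisfies $\|w\|\leq\|f\|<+\infty$, and $\alpha^S=K^{-1}y/\|w\|$. By (b) and the first part of Lemma~\ref{L:null}, it is enough to show that $\|K^{-1}y\|\to+\infty$ in probability.

With probability tending to one, the design has three properties:
\begin{itemize}
\item the closest pair $x_i,x_l$ is at distance $\delta\leq L/m^2$, because the minimal spacing exceeds $\delta_0\leq1/m$ with probability $(1-m\delta_0)^{m-1}$;
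\item no third point is within $r=1/(mL^2)$ of $x_l$, because the expected number of such triples is at most $Cm^3(L/m^2)r=C/L$;
\item all the spacings are at most $2L/m$, by a union bound.
\end{itemize}
Fix such a design. For $\mu>1/2$, let $\pi_\mu$ be the supremum of $|u(x_i)|$ over the functions $u$ that vanish at all the other points and lie in the unit ball of the space of Example~\ref{Ex:model} of order $\mu$. Then $(K^{-1})_{ii}=\pi_\nu^{-2}$.

The covariance of $f$ is half the kernel of order $t+1/2$. So the conditional variance of $y_i$, given the other observations, is $\pi_{t+1/2}^2/2$. It follows that $(K^{-1}y)_i$ is a Gaussian variable with standard deviation at least $\pi_{t+1/2}/(\sqrt2\,\pi_\nu^2)$.

A function $u$ admissible for $\pi_\nu$ has $\nu$ zeros, including $x_l$, in an interval $J$ that contains $x_i$ and has length $\lesssim1/m$. By Rolle's theorem, each of $u',\dots,u^{(\nu-1)}$ vanishes in $J$. Hence $\sup_J|u'|\leq|J|^{\nu-3/2}\|u^{(\nu)}\|_2$, and
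\[
\pi_\nu\lesssim\delta m^{3/2-\nu}.
\]

Let $\vartheta$ be a smooth even function, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. The function $u(x)=(x-x_l)\vartheta((x-x_l)/r)$ has zero mean and vanishes at all the points except $x_i$, where $|u|=\delta$. Its norm of order $t+1/2$ is at most $Cr^{1-t}$. Hence
\[
\pi_{t+1/2}\gtrsim\delta m^{1-t}.
\]

The standard deviation of $(K^{-1}y)_i$ is therefore $\gtrsim m^{2\nu-t-2}/\delta\gtrsim m^{2\nu-t}$, which tends to infinity. \qed

\end{document}
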